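# RATES OF EPI-CONSISTENCY FOR CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and Wets proved that averages of independent copies of a convex normal integrand on $\mathbb R^n$ epi-converge almost surely if the integrand has an integrable value and an integrable subgradient at one point. This paper studies the speed of that convergence in the Attouch–Wets distance. Let $\eta$ decrease to zero with $\sqrt t\,\eta(t)$ nondecreasing. Three conditions on the law of one observation give the almost sure bound $O(\eta(\nu/\log\nu))$ for samples of size $\nu$. Under the King–Wets hypotheses they always hold for some such $\eta$. When the given point is interior to the domain of the expectation, they are necessary for the bound $O(\eta(\nu))$. An example in the plane shows that the logarithm is needed. No continuity is assumed, and the domain of the integrand may be random. An application to linear recourse problems gives rates under a moment condition and an error bound for the probability of infeasibility.

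**Keywords:** epi-convergence, Attouch–Wets distance, sample average approximation, Marcinkiewicz–Zygmund law, recourse

## 1. Introduction.

The stochastic program

$$\text{minimize } Ef(x):=\int f(\xi,x)\,P(d\xi),\qquad x\in\mathbb R^n, \tag{1.1}$$

is usually approached through its empirical counterpart

$$\text{minimize } E^\nu f(x):=\frac1\nu\sum_{i=1}^\nu f(\xi_i,x),\qquad x\in\mathbb R^n, \tag{1.2}$$

where the $\xi_i$ are independent with law $P$. Constraints, random or not, are expressed by letting $f$ take the value $+\infty$. King and Wets ([**15**], Theorem 2.3) proved that $E^\nu f$ epi-converges to $Ef$ almost surely whenever $f$ is a convex normal integrand with an integrable value and an integrable subgradient at a single point $\bar x$.

We keep these hypotheses and ask how fast the epigraphs converge in the distance of Attouch and Wets [**3**]. The rates considered are functions $\eta$ that decrease to zero with $\sqrt t\,\eta(t)$ nondecreasing, such as $t^{-\alpha}$ for $0<\alpha\le 1/2$. Theorem 2.5 involves three conditions. The first is a moment condition on the value and the subgradient at $\bar x$. The second limits how far one observation, given weight $1/k$, can push the epigraph inward. The third limits how far the epigraph moves outward when large values of the integrand are damped.

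Together they imply that the distance is almost surely $O(\eta(\nu/\log\nu))$. They always hold for some $\eta$, so the King–Wets theorem is recovered. Conversely, if $\bar x$ is interior to $\operatorname{dom}Ef$, an almost sure bound $O(\eta(\nu))$ implies all three. In that case they determine the exponent of convergence in the range up to $1/2$, and they are necessary and sufficient for rates such as $1/\log\nu$. A weaker converse holds without interior points. These results are finite-dimensional: the bound is false in Hilbert space.

The theorem of [**15**] has been extended to nonconvex integrands, general decision spaces and ergodic samples by Attouch and Wets [**2**], Artstein and Wets [**1**], Hess [**11**], Korf and Wets [**16**], and Choirat, Hess and Seri [**6**]. Those laws of large numbers are qualitative. Quantitative results include the large deviation bounds for solutions in [**14**], estimates based on continuity moduli or uniform deviations [**22**, **23**, **26**], and estimates for real-valued convex integrands under moment conditions on subgradients [**10**, **19**]. Under the hypotheses of [**15**], however, uniform convergence on $\operatorname{dom}Ef$ can fail, even for bounded convex functions of two variables (Feldman [**8**]). For random domains, [**5**], [**17**] and [**20**] bound the degree of infeasibility of sample solutions, while [**21**] bounds optimal values when only the constraints are sampled. We know of no earlier rate theorem for the epigraphs in the generality of [**15**], and of no converse.

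If $f$ does not depend on $x$, only the first condition remains. It is the familiar one from the strong laws of Marcinkiewicz–Zygmund and Feller [**9**], from which we borrow the truncation and Borel–Cantelli arguments. Our use of Helly's theorem comes from the scenario approach [**4**], and the accompanying count from sample compression [**18**]. Two-sided estimates of lower tails by Laplace transforms appear in Jain and Pruitt [**13**]. The versions needed here are proved below.

## 2. Rates of Epi-consistency

We follow the terminology of Rockafellar and Wets [**25**]. The space $(\Xi,\mathcal A,P)$ and its countable product are completed, and both probabilities are written $P$. Events asserting that some $x$ satisfies a jointly measurable condition are then measurable, by the projection theorem. For a function $Z$ on $\Xi$, its mean is $EZ$ and its sample mean is $E^\nu Z$. The function $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere.

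Give $\mathbb R^n$ the Euclidean norm and $\mathbb R^n\times\mathbb R$ the norm $\|(x,a)\|=\max\{|x|,|a|\}$. With $\sup\emptyset=0$, put

$$e_\rho(F,F')=\sup\{d(z,\operatorname{epi}F')\mid z\in\operatorname{epi}F,\ \|z\|\le\rho\},$$

$$d_\rho(F,F')=\max\{e_\rho(F,F'),\,e_\rho(F',F)\}.$$

For proper lower semicontinuous (lsc) functions, epi-convergence is equivalent to convergence in $d_\rho$ for every $\rho$ ([**25**], Theorem 7.58). If $F'$ is lsc and $e_\rho(F,F')\le s$, then for each $x$ with $|x|\le\rho$ and $|F(x)|\le\rho$ there is a $y$ with

$$|y-x|\le s,\qquad F'(y)\le F(x)+s. \tag{2.1}$$

When $F\ge0$, this property in turn implies $e_\rho(F,F')\le s$.

**Definition.** Random lsc functions $F^\nu$ are *epi-consistent with limit $F$ at rate* $\varepsilon_\nu$ if, with probability one, $d_\rho(F^\nu,F)=O(\varepsilon_\nu)$ for every $\rho>0$.

Rates pass to optimal values and approximate solutions by the following standard consequence of (2.1).

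**Proposition 2.1.** *Suppose that the lsc functions $F$ and $F'$ attain their minima at points of norm at most $\rho$, with minimum values in $[-\rho,\rho]$. Let $s=d_\rho(F,F')$. Then $|\min F-\min F'|\le s$, and each minimizer of $F'$ of norm at most $\rho$ is within $s$ of a $2s$-minimizer of $F$.*

For an affine function $a$, let $\|a\|=|a(0)|+|\nabla a|$. If $\|a\|,\|a'\|\le\Lambda$ and $R=\rho+\Lambda(1+\rho)$, then

$$e_\rho(F+a,F'+a')\le(1+\Lambda)\,e_R(F,F')+(1+\rho)\|a-a'\|. \tag{2.2}$$

To check this, send $(x,\beta)\in\operatorname{epi}(F+a)$ to $(x,\beta-a(x))$, approximate that point by $(y,\beta')\in\operatorname{epi}F'$, and pass to $(y,\beta'+a'(y))$.

Throughout this section $f$ is a convex normal integrand satisfying the King–Wets hypothesis: for some $\bar x$,

$$f(\cdot,\bar x)\text{ is integrable, and there is an integrable selection }\bar u(\xi)\in\partial f(\xi,\bar x). \tag{2.3}$$

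We translate so that $\bar x=0$, discard a null set, and put

$$\ell(\xi,x)=f(\xi,0)+\langle\bar u(\xi),x\rangle,\qquad g=f-\ell,\qquad G=Eg .$$

Then $g\ge0$ and $g(\xi,0)=0$. Both $G$ and $Ef=E\ell+G$ are proper, convex and, by Fatou's lemma, lsc. For $k=1,2,\dots$ define the *damped expectation*

$$G_k(x)=\sup_{t>0}\ t\left[\int\bigl(1-e^{-g(\xi,x)/t}\bigr)P(d\xi)-\frac1k\right].$$

These functions are nonnegative and lsc. They increase to $G$, because $t(1-e^{-y/t})$ increases to $y$ as $t\to\infty$. Clearly

$$G_k(x)<\infty\quad\text{implies}\quad P\{g(\xi,x)=\infty\}\le1/k. \tag{2.4}$$

For $1<p\le2$ and $u\ge0$ we have $u-1+e^{-u}\le u^p$. The choice $t=k^{1/p}$ therefore gives

$$G_k(x)\ge EY-(1+EY^p)\,k^{-(1-1/p)}\quad\text{if }0\le Y\le g(\cdot,x),\ Y\in\mathcal L^p. \tag{2.5}$$

We shall also use Bernstein's inequality in the following form, which follows from $e^v\le1+v+v^2$ on $[-1,1]$:

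$$P\{E^mV>EV+EV^2+1/k\}\le e^{-m/k}\quad\text{if }|V|\le1. \tag{2.6}$$

The first lemma explains what $G_k$ measures at a fixed point.

**Lemma 2.2.** *Fix $x$ and let $Y=g(\cdot,x)$.*

(a) *If $a<G_k(x)$, then $P\{E^mY\le a\}\le e^{-m/k}$.*

(b) *If $m\ge16$, then $P\{E^mY\le(1+2/\sqrt m)\,G_{6m}(x)\}\ge e^{-18}$.*

(c) *If $G(x)<\infty$, $\Delta>0$ and $G(x)-G_k(x)\le\Delta$, then*

$$P\{E^m\min(Y,k\Delta)>G(x)+4\Delta\}\le e^{-m/k}.$$

**Proof.** Write $\psi_t=1-e^{-Y/t}$.

(a) Choose $t$ with $E\psi_t>a/t+1/k$. Markov's inequality bounds the probability by $e^{ma/t}(1-E\psi_t)^m\le e^{-m/k}$.

(b) If $P\{Y>0\}\le1/m$, then $E^mY=0$ with probability at least $1/4$. If $P\{Y=\infty\}\ge1/m$, then $G_{6m}(x)=\infty$. Otherwise, by continuity, some $t$ satisfies $E\psi_t^2=1/m$. Put

$$\mu=E\psi_t\le1/\sqrt m,\qquad b=E(1-\psi_t)^2=1-2\mu+1/m\ge1/2 .$$

The variance of $(1-\psi_t)^2$ is at most $4E\psi_t^2=4/m$. Hence $Z=\prod_{i\le m}(1-\psi_t(\xi_i))^2$ satisfies $EZ=b^m$ and $EZ^2\le e^{16}(EZ)^2$. By the Paley–Zygmund inequality,

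$$P\{Z\ge e^{-1/2}b^m\}\ge(1-e^{-1/2})^2e^{-16}\ge e^{-18}.$$

On this event take logarithms, and use $-\log b\le(1-b)+(1-b)^2\le2\mu-1/m+4\mu/\sqrt m$. This gives

$$E^mY\le t\Bigl[\bigl(1+\tfrac2{\sqrt m}\bigr)\mu-\tfrac1{4m}\Bigr]\le\bigl(1+\tfrac2{\sqrt m}\bigr)\,t\Bigl[\mu-\tfrac1{6m}\Bigr]\le\bigl(1+\tfrac2{\sqrt m}\bigr)G_{6m}(x).$$

(c) The function $\varphi(t)=tE\psi_t$ is continuous, nondecreasing and at most $G(x)$. For each $\varepsilon>0$ some $t$ satisfies $G(x)-\varphi(t)+t/k<\Delta+\varepsilon$, and then $t<k(\Delta+\varepsilon)$. It follows that $G(x)-\varphi(k\Delta)\le\Delta$. Since $u-1+e^{-u}\ge\min(u,1)^2/3$, the variable $V=\min(Y/(k\Delta),1)$ has $EV^2\le3/k$. Now apply (2.6). □

Convexity extends part (a) from a point to a ball, at a polynomial cost.

**Lemma 2.3.** *Let $B$ be a closed ball, $\nu>n$ and $a>0$. If $(\nu a+1)/(\nu-n)<\inf_BG_k$, then*

$$P\{\inf\nolimits_BE^\nu g<a\}\le(\nu^3a+2\nu)^n\,e^{-(\nu-n)/k}.$$

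**Proof.** Suppose that $x\in B$ and $E^\nu g(x)<a$. Round each $g(\xi_i,x)$ up to a multiple $r_i$ of $1/\nu$. Then $\sum r_i\le\nu a+1$, and each $r_i$ belongs to a fixed set of at most $\nu^2a+2$ numbers. Let $C_i=\{g(\xi_i,\cdot)\le r_i\}$, and let $\hat x$ be the point of least norm in $B\cap C_1\cap\dots\cap C_\nu$.

The convex set $B'=\{y\in B\mid |y|<|\hat x|\}$ misses $\bigcap C_i$, which is nonempty. By Helly's theorem it misses $\bigcap_{i\in I}C_i$ for some set $I$ of $n$ indices. Thus $\hat x$ is the point of least norm in $B\cap\bigcap_{i\in I}C_i$, and

$$\sum_{i\notin I}g(\xi_i,\hat x)\le\nu a+1 .$$

There are at most $\nu^n(\nu^2a+2)^n$ choices of $I$ and $(r_i)_{i\in I}$. For each fixed choice the point of least norm, where it exists, is a measurable function of $(\xi_i)_{i\in I}$. Conditionally on those observations, the displayed inequality has probability at most $e^{-(\nu-n)/k}$, by Lemma 2.2(a). Sum over the choices. □

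Next we convert epigraphical estimates into pointwise ones. Let $L$ be the affine hull of $\operatorname{dom}Ef=\operatorname{dom}G$. It is a subspace, since $\bar x=0$. For $y\in\operatorname{dom}G$ and $s>0$ put

$$H_s(y)=s+\sup\{G(y+z)\mid z\in L,\ |z|\le s\},\qquad\Delta_s(y)=H_s(y)-G(y).$$

Both increase with $s$, and $\Delta_s\ge s$. The same formula gives $H_s=\infty$ on the rest of $L$. For fixed $\rho\ge1$ let

$$S_s=\{y\in L\mid |y|\le\rho+1,\ H_s(y)\le\rho+1\}.$$

**Lemma 2.4.** *In (a)–(c), let $0<s\le1$ and $y\in S_s$.*

(a) *If $F$ is lsc and convex, $\operatorname{dom}F\subset L$, and $e_{\rho+2}(G,F)\le s$, then $F(y)\le G(y)+\Delta_s(y)$.*

(b) *If $F(y)\ge-1$ and $e_{\rho+2}(F,G)\le s$, then $F(y)\ge G(y)-\Delta_s(y)$.*

(c) *For $\lambda\ge1$, $\ G(y)+\lambda\Delta_s(y)\le H_{\lambda s}(y)$.*

(d) *There are constants $A,s_0>0$ such that, whenever $0<s\le s_0$, $|x|\le\rho$ and $G(x)\le\rho$, some $y\in S_s$ satisfies $|y-x|\le As$ and $H_s(y)\le G(x)+As$.*

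**Proof.** (a) Let $U$ be the unit ball of $L\times\mathbb R$, and let $w=(y,H_s(y))$. The set $w+sU$ lies in $\operatorname{epi}G$, and its points have norm at most $\rho+2$. Hence $w+sU\subset\operatorname{epi}F+sU$. Comparing support functions gives $w\in\operatorname{epi}F$. (This is Rådström's cancellation law [**24**].)

(b) We may assume $F(y)<G(y)$. By (2.1) there is a $z$ with $|z|\le s$ and $G(y+z)\le F(y)+s$. Then $z\in L$, and

$$2G(y)\le G(y+z)+G(y-z)\le F(y)+H_s(y).$$

(c) By convexity, $G(y)+\lambda[G(y+z)-G(y)]\le G(y+\lambda z)$. Take the supremum over $z\in L$ with $|z|\le s$.

(d) Choose $x_0\in\operatorname{ri}\operatorname{dom}G$ and $r,b>0$ such that $G\le b$ at all points of $L$ within $r$ of $x_0$. For $s\le r$ put $\theta=s/r$ and $y=(1-\theta)x+\theta x_0$. Convexity gives $H_s(y)\le s+G(x)+\theta b$, and $|y-x|\le\theta(\rho+|x_0|)$. Take $A=1+(b+\rho+|x_0|)/r$ and $s_0=\min(r,1/A)$. □

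Call $\eta:[1,\infty)\to(0,\infty)$ *admissible* if it is nonincreasing, tends to zero, and $\sqrt t\,\eta(t)$ is nondecreasing. Then $t\eta(t)$ is nondecreasing, $\eta(t)\ge\eta(1)/\sqrt t$, and changing the argument by a bounded factor changes $\eta$ by a bounded factor. The three conditions are as follows.

**(R1)** For some $C$, $\ \sum_kP\{\|\ell(\xi,\cdot)\|>Ck\eta(k)\}<\infty$.

**(R2)** For every $\rho$ there are a constant $C$ and an integrable $N:\Xi\to\{1,2,\dots\}$ such that, for almost every $\xi$,

$$e_\rho\bigl(G,\ G+g(\xi,\cdot)/k\bigr)\le C\eta(k)\quad\text{for all }k\ge N(\xi).$$

**(R3)** For every $\rho$, $\ e_\rho(G_k,G)=O(\eta(k))$.

Since $k\eta(k)$ is nondecreasing, (R1) says that $\|\ell(\xi,\cdot)\|\le Ck\eta(k)$ for all $k\ge N_0(\xi)$, where $N_0$ is an integrable function with positive integer values. For $\eta(t)=t^{-\alpha}$, it says that $f(\cdot,\bar x)$ and $\bar u$ have moments of order $1/(1-\alpha)$.

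**Theorem 2.5.** *Let $f$ be a convex normal integrand on $\Xi\times\mathbb R^n$ satisfying (2.3). In (a)–(c), let $\eta$ be admissible.*

(a) *If (R1)–(R3) hold, then $\{E^\nu f\}$ and $\{E^\nu f+\delta_L\}$ are epi-consistent with limit $Ef$ at rate $\eta(\nu/\log\nu)$.*

(b) *If (R1) holds and $\{E^\nu f\}$ is epi-consistent with limit $Ef$ at rate $\eta(\nu)$, then (R3) holds. If $\{E^\nu f+\delta_L\}$ also has this limit and rate, then (R2) holds as well.*

(c) *If $\bar x\in\operatorname{int}\operatorname{dom}Ef$ and $\{E^\nu f\}$ is epi-consistent with limit $Ef$ at rate $\eta(\nu)$, then (R1)–(R3) all hold.*

(d) *There is always an admissible $\eta$ for which (R1)–(R3) hold.*

**Proof.** It suffices to consider one integer $\rho\ge1$ at a time.

**(a)** Let $k=\lceil\nu/(\kappa\log\nu)\rceil$, where $\kappa\ge1$ is a constant. Then $\eta(k)=O(\eta(\nu/\log\nu))$. For each $\nu$ we shall exclude polynomially many events, each of probability at most a polynomial in $\nu$ times $e^{-(\nu-n)/k}$. The degrees depend only on $n$. Fix $\kappa$ so large that the total probability is summable. Almost surely, none of these events occurs for large $\nu$.

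*The affine part.* Let $Z$ be a coefficient of $\ell$, and put $Z'=Z\mathbf 1_{\{N_0\le k\}}$. From $|Z|\le CN_0\eta(N_0)$ and admissibility,

$$|Z'|\le Ck\eta(k),\qquad E(Z')^2\le C^2k\eta(k)^2EN_0,\qquad|Z-Z'|\le CN_0\eta(k). \tag{2.7}$$

Apply (2.6) to $\pm Z'/(Ck\eta(k))$ with $m=\nu$, and apply the ordinary strong law to $N_0$. We obtain $\|E^\nu\ell-E\ell\|=O(\eta(k))$ almost surely.

*The lower estimate.* Cover $\{|x|\le\rho\}$ by $O(\nu^n)$ closed balls $B$ of radius $1/\nu$. Apply Lemma 2.3 to these balls and to the multiples $a$ of $1/\nu$ in $(0,\rho+1]$. Almost surely, for large $\nu$ and all such $B$ and $a$,

$$\inf\nolimits_BE^\nu g<a\quad\text{implies}\quad\inf\nolimits_BG_k\le\frac{\nu a+1}{\nu-n}=a+O(1/\nu).$$

Hence each $x$ with $|x|\le\rho$ and $E^\nu g(x)\le\rho$ is within $2/\nu$ of a point $x'$ with $G_k(x')\le E^\nu g(x)+O(1/\nu)$, uniformly in $x$. By (R3),

$$e_\rho(E^\nu g,G)\le e_{\rho+1}(G_k,G)+O(1/\nu)=O(\eta(k)). \tag{2.8}$$

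*The upper estimate.* Choose $C$ and $N$ to serve in (R2) and (R3) for the radius $\rho+2$. Put $s=C\eta(k)$, which is at most $1$ for large $\nu$. Let $y\in S_s$ and $\Delta=\Delta_s(y)$. Lemma 2.4(b), with $F=G_k$, gives $G(y)-G_k(y)\le\Delta$. Lemma 2.4(a), with $F=G+g(\xi,\cdot)/k'$ and $k'=\max(k,N(\xi))$, gives $g(\xi,y)\le k'\Delta$. Therefore

$$g(\xi,y)\le\min(g(\xi,y),k\Delta)+N(\xi)\Delta .$$

Take a $1/\nu$-net of $\{y\in L\mid|y|\le\rho+1\}$ with $O(\nu^n)$ points, and put $\lambda=5+EN$. By Lemma 2.2(c), the strong law for $N$, and Lemma 2.4(c), almost surely for large $\nu$,

$$E^\nu g(y)\le G(y)+\lambda\Delta_s(y)\le H_{\lambda s}(y)\quad\text{at every net point }y\in S_s .$$

Now let $|x|\le\rho$ and $G(x)\le\rho$. Apply Lemma 2.4(d) with $s'=\lambda s+1/\nu$ to obtain $y'\in S_{s'}$, and choose a net point $y$ within $1/\nu$ of $y'$. Then $H_{\lambda s}(y)\le H_{s'}(y')$. Thus $y\in S_s$ and $E^\nu g(y)\le G(x)+As'$. We conclude that

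$$e_\rho(G,E^\nu g+\delta_L)\le As'+1/\nu=O(\eta(k)). \tag{2.9}$$

Since $E^\nu g\le E^\nu g+\delta_L$, estimates (2.8) and (2.9) bound the distance $d_\rho$ from $G$ to both functions. Restoring the affine parts by (2.2) proves (a).

**(b)** By (2.7) with $k=m$, the mean of $\|E^m\ell-E\ell\|$ is $O(\eta(m))$. With (2.2) and the assumed rate, this yields a constant $C$ such that

$$P\{e_{2\rho}(E^mg,G)>C\eta(m)\}<e^{-18}\quad\text{for all large }m.$$

Let $k$ be large, $m=\lfloor k/6\rfloor$, $|x|\le\rho$ and $G_k(x)\le\rho$. By Lemma 2.2(b), some sample satisfies both $e_{2\rho}(E^mg,G)\le C\eta(m)$ and $E^mg(x)\le G_k(x)+2\rho/\sqrt m$. So there is a $y$ with

$$|y-x|\le C\eta(m),\qquad G(y)\le G_k(x)+2\rho/\sqrt m+C\eta(m).$$

By admissibility the errors are $O(\eta(k))$, which proves (R3).

For (R2), put $F_\nu=E^\nu f-E\ell$. By (2.2) there is a constant $C$ such that, with positive probability,

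$$e_{\rho+2}(F_\nu,G)\le C\eta(\nu)\quad\text{and}\quad e_{\rho+2}(G,F_\nu+\delta_L)\le C\eta(\nu)\quad\text{for all large }\nu .$$

The ordinary strong law gives $F_\nu\ge E^\nu\ell-E\ell\ge-1$ on $\{|y|\le\rho+1\}$ for large $\nu$. Put $s_\nu=C\eta(\nu-1)$. On the event just described, Lemma 2.4(a) and (b) give $|E^mf(y)-Ef(y)|\le\Delta_{s_\nu}(y)$ for $m=\nu-1,\nu$ and $y\in S_{s_\nu}$, once $\nu$ is large. Since $f(\xi_\nu,\cdot)=\nu E^\nu f-(\nu-1)E^{\nu-1}f$ at these points, the inequality

$$|f(\xi,y)-Ef(y)|\le2\nu\Delta_{s_\nu}(y)\quad\text{for all }y\in S_{s_\nu} \tag{2.10}$$

holds at $\xi=\xi_\nu$ for all large $\nu$, with positive probability. This conclusion has not used (R1).

Let $J(\xi)$ count the indices $\nu\ge2$ for which (2.10) fails. The $\xi_\nu$ are independent, so the second Borel–Cantelli lemma gives $EJ<\infty$. If $k>J(\xi)$, then (2.10) holds for some $\nu\in\{k+1,\dots,2k\}$. With $s=C\eta(k)\ge s_\nu$, it follows that $f(\xi,y)-Ef(y)\le4k\Delta_s(y)$ on $S_s$. If also $k\ge N_0(\xi)$, then for $y\in S_s$,

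$$g(\xi,y)=[f(\xi,y)-Ef(y)]+[G(y)+E\ell(y)-\ell(\xi,y)]\le4k\Delta_s(y)+C'k\eta(k)\le\lambda k\Delta_s(y),$$

where $C'$ and $\lambda=4+C'/C$ are constants. By Lemma 2.4(c), $G+g(\xi,\cdot)/k\le H_{\lambda s}$ on $S_s$. Lemma 2.4(d), applied with $\lambda s$, now gives

$$e_\rho\bigl(G,G+g(\xi,\cdot)/k\bigr)\le A\lambda C\eta(k),$$

provided $k$ is at least a fixed integer $k_0$. Thus (R2) holds with $N=\max(J+1,N_0,k_0)$.

**(c)** Here $L=\mathbb R^n$, so by (b) we need only prove (R1). The function $G$ is Lipschitz near $0$. Let $v_1,\dots,v_n$ be the coordinate vectors, and fix a small $r>0$. For small $s$, the points $y=0,\pm rv_j$ belong to $S_s$ and satisfy $\Delta_s(y)=O(s)$. Moreover,

$$r|\bar u_j(\xi)|\le\max_\pm f(\xi,\pm rv_j)-f(\xi,0). \tag{2.11}$$

So (2.10) yields a constant $C''$ such that, with positive probability, $\|\ell(\xi_\nu,\cdot)\|\le C''\nu\eta(\nu)$ for all large $\nu$. The second Borel–Cantelli lemma gives (R1).

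**(d)** For each integer $j\ge1$, choose finitely many points $(x_i,a_i)\in\operatorname{epi}G$ forming a $1/(2j)$-net of $\{z\in\operatorname{epi}G\mid\|z\|\le j\}$. The function

$$N_j(\xi)=1+\bigl\lceil 2j\bigl(\|\ell(\xi,\cdot)\|+\max\nolimits_ig(\xi,x_i)\bigr)\bigr\rceil$$

is integrable. For $k\ge N_j(\xi)$, both $\|\ell(\xi,\cdot)\|/k$ and $e_j(G,G+g(\xi,\cdot)/k)$ are at most $1/j$. Also $e_j(G_k,G)\to0$ as $k\to\infty$, because the compact sets $\{z\in\operatorname{epi}G_k\mid\|z\|\le j\}$ decrease to a subset of $\operatorname{epi}G$.

Choose $k_1<k_2<\cdots$ such that $E[N_j\mathbf 1_{\{N_j>k_j\}}]\le2^{-j}$, and $e_j(G_k,G)\le1/j$ for $k\ge k_j$. Then $N=1+\sum_jN_j\mathbf 1_{\{N_j>k_j\}}$ is integrable, and $k\ge\max(N,k_j)$ implies $k\ge N_j$. Put $\varepsilon_k=1/j$ for $k_j\le k<k_{j+1}$, and

$$\eta(t)=\sup_{k\ge k_1}\varepsilon_k\min\{1,\sqrt{k/t}\}.$$

This function is admissible, and $\eta(k)\ge\varepsilon_k$. The bounds required in (R1)–(R3) hold with $C=1$ for $k\ge\max(N(\xi),k_\rho)$. □

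Parts (a) and (d) contain Theorem 2.3 of [**15**]. Parts (a) and (c) give the following.

**Corollary 2.6.** *Assume (2.3) with $\bar x\in\operatorname{int}\operatorname{dom}Ef$. The exponents $\alpha\in(0,1/2]$ for which $\{E^\nu f\}$ is epi-consistent with limit $Ef$ at rate $\nu^{-\alpha}$ have the same supremum as those for which (R1)–(R3) hold with $\eta(t)=t^{-\alpha}$. If $\eta$ is admissible and $\eta(t/\log t)=O(\eta(t))$, then (R1)–(R3) are necessary and sufficient for the rate $\eta(\nu)$.*

By (2.11), any interior point of $\operatorname{dom}Ef$ can serve as $\bar x$. If $f$ is infinite outside a fixed affine set, one may work in that set and take the interior relative to it.

**Example 2.7.** The logarithm in Theorem 2.5(a) is needed. The mechanism is the one known for random convex hulls [**7**]. Let $n=2$ and $0<\alpha\le1/2$. Take $\theta$ uniform on the unit circle and, independently, $Z$ with $P\{Z\le s\}=s^{1/\alpha-1/2}$ on $[0,1]$. Let $f$ be $0$ on the half-plane $\{\langle\theta,x\rangle\le1+Z\}$ and $+\infty$ elsewhere. Then $\ell=0$ and $Ef=\delta_D$, where $D$ is the unit disc. Conditions (R1) and (R2) are trivial.

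Let $|x|=1+d$ with $0<d\le1$, and let $\phi$ be the angle between $x$ and $\theta$. The half-plane excludes $x$ if $Z<d/2$ and $\phi\le\sqrt d/2$, and only if $Z<d$ and $\phi\le2\sqrt d$. So the probability $\gamma$ of exclusion lies between $cd^{1/\alpha}$ and $d^{1/\alpha}$, with $c>0$. By (2.4), condition (R3) holds for $\eta(t)=t^{-\alpha}$.

Now take $d=(\alpha\log\nu/(8\nu))^\alpha$, and place $m=\lfloor d^{-1/2}\rfloor$ equally spaced points on the circle of radius $1+d$. No observation excludes two of them. For large $\nu$, the number that survive $\nu$ observations has mean $m(1-\gamma)^\nu\ge m\nu^{-\alpha/4}\to\infty$. Its variance is at most its mean, since $(1-2\gamma)^\nu\le(1-\gamma)^{2\nu}$. Hence, with probability tending to one,

$$d_2(E^\nu f,Ef)\ge\bigl(\alpha\log\nu/(8\nu)\bigr)^\alpha .$$

**Example 2.8.** Condition (R2) does not follow from the others, even with a fixed domain and bounded variances. With $\theta$ and $D$ as above, and $U$ independent and uniform on $(0,1)$, let

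$$f(\xi,x)=\delta_D(x)+U^{-1}\bigl(\langle\theta,x\rangle-1+U^{4/9}\bigr)_+ .$$

Again $\ell=0$. Given $U$, the bracket is nonnegative at a fixed $x\in D$ with probability $O(U^{2/9})$. Thus $E[f(\cdot,x)^2]$ is bounded on $D$ by a multiple of $EU^{-8/9}$, and (R3) holds with $\eta(t)=t^{-1/2}$ by (2.4) and (2.5). Likewise $G$ is Lipschitz on $D$, with a constant $\Lambda$ bounded by a multiple of $EU^{-7/9}$.

For $k=\lfloor1/U\rfloor$ and $\rho\ge\max(1,\Lambda)$, testing (2.1) at $x=\theta$ gives $e_\rho(G,G+g(\xi,\cdot)/k)\ge U^{4/9}/(\Lambda+2)$. If $4/9<\alpha\le1/2$, condition (R2) for $t^{-\alpha}$ would force $N>\lfloor1/U\rfloor$ for small $U$, and $N$ would not be integrable. By Theorem 2.5(c), the rate $\nu^{-\alpha}$ fails for every $\alpha>4/9$.

**Remark.** King and Wets also obtain Mosco convergence in reflexive spaces. Theorem 2.5(a) has no such extension, as a variant of an example in [**27**] shows. On the space of square-summable sequences let $f(\xi,x)=\sum_j\xi^{(j)}x_j^2$, where the $\xi^{(j)}$ are independent and uniform on $\{0,1\}$. Since $0\le f\le|x|^2$, conditions (R1)–(R3) hold with $\eta(t)=t^{-1/2}$. Yet almost surely every $E^\nu f$ vanishes at some coordinate unit vector, whereas $Ef=|x|^2/2$.

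## 3. Application to Stochastic Linear Recourse Problems.

Consider the two-stage problem

$$\text{minimize } c'x+EQ(x)\quad\text{over } K_1=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}, \tag{3.1}$$

where $\xi=(q,W,T,h)$ and

$$Q(\xi,x)=\inf\{q'y\mid Wy=Tx-h,\ y\ge0\}. \tag{3.2}$$

Its integrand is $f(\xi,x)=c'x+Q(\xi,x)+\delta_{K_1}(x)$. Theorem 3.1 of [**15**] gives epi-consistency when $W$ is fixed, the products $q_ih_j$ and $q_iT_{jl}$ are integrable, and $EQ$ is finite somewhere on $K_1$.

We do not assume relatively complete recourse. Put

$$\gamma(x)=P\{Q(\xi,x)=+\infty\},\qquad K=\{x\in K_1\mid\gamma(x)=0\}.$$

A sample takes about $1/\gamma(x)$ observations to reveal that $x$ is infeasible. This suggests the following error bound, which is related to the level-set bounds of [**21**]: for every $\rho$ there is a $C_\rho$ such that

$$d(x,K)\le C_\rho\,\gamma(x)^\alpha\quad\text{for all }x\in K_1\text{ with }|x|\le\rho. \tag{3.3}$$

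**Theorem 3.1.** *Let $1<p\le2$ and $0<\alpha\le1-1/p$. Assume one of the following.*

(i) *The matrix $W$ is fixed, all products $q_ih_j$ and $q_iT_{jl}$ belong to $\mathcal L^p$, and $EQ$ is finite at some point of $K_1$.*

(ii) *The set $K$ has nonempty interior relative to the affine hull of $K_1$, and the supremum of $|Q(\xi,\cdot)|$ over each bounded subset of $K$ belongs to $\mathcal L^p$. Here $W$ may be random.*

*If (3.3) holds, then $\{E^\nu f\}$ is epi-consistent with limit $Ef$ at rate $(\log\nu/\nu)^\alpha$. Conversely, under (i), epi-consistency with limit $Ef$ at rate $\nu^{-\alpha}$ implies (3.3).*

**Proof.** The function $Q$ is jointly measurable, and $Q(\xi,\cdot)$ is proper and polyhedral whenever it is finite somewhere. So $f$ is a convex normal integrand, apart from a null set. A countable dense subset of $K$ lies almost surely in the closed set $\operatorname{dom}Q(\xi,\cdot)$. Hence $K$ is closed and is almost surely contained in that set.

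Under (i), choose $\bar x\in K_1$ with $EQ(\bar x)$ finite. Hoffman's error bound for linear systems [**12**] gives a constant $\kappa$, depending only on $W$, such that every nonempty face of $\{\pi\mid W'\pi\le q\}$ contains a point of norm at most $\kappa|q|$. By linear programming duality,

$$\tilde Q(\xi,x)=\max\{\pi'(Tx-h)\mid W'\pi\le q,\ |\pi|\le\kappa|q|\}$$

is almost surely finite and agrees with $Q$ wherever $Q<\infty$. Its values and its Lipschitz constant $\kappa|q||T|$ belong to $\mathcal L^p$. Let $\bar u$ be $c$ plus a measurable subgradient of $\tilde Q(\xi,\cdot)$ at $\bar x$. This is a subgradient of $f(\xi,\cdot)$ at $\bar x$.

Under (ii), choose $\bar x\in\operatorname{ri}K$ and a measurable subgradient $\bar u$ parallel to the affine hull of $K_1$. It belongs to $\mathcal L^p$, by (2.11) applied in that affine set.

In either case (2.3) holds, (R1) holds with $\eta(t)=t^{-\alpha}$, and $\operatorname{dom}Ef=K$. Translate $\bar x$ to $0$. On $K\cap\{|x|\le\rho\}$ we have $g(\xi,\cdot)\le M(\xi)$ for some $M\in\mathcal L^p$. Since $M/k\le k^{-\alpha}$ for $k\ge M^p$, condition (R2) holds.

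For (R3), let $k\ge2$, $|x|\le\rho$ and $G_k(x)\le\rho$. By (2.4), $x\in K_1$ and $\gamma(x)\le1/k$. Thus (3.3) gives $d(x,K)\le d:=Ck^{-\alpha}$. Under (i), let $y$ be the point of $K$ nearest to $x$. Apply (2.5) to the remainder obtained from $g(\cdot,x)$ on replacing $Q$ by $\tilde Q$. Its mean is at least $G(y)-O(d)$, by the Lipschitz property. Under (ii), let $r$ be the radius of a relative ball about $0$ contained in $K$, and put $y=rx/(r+d)$. Convexity gives $y\in K$ and $g(\xi,y)\le g(\xi,x)$, so (2.5) applies to $Y=g(\cdot,y)$. In both cases, uniformly in $x$,

$$|y-x|=O(k^{-\alpha}),\qquad G(y)\le G_k(x)+O(k^{-\alpha}).$$

This is (R3), and Theorem 2.5(a) gives the rate.

For the converse, assume (i), return to the original coordinates, and fix $\rho$. By Markov's inequality there is an $R\ge\rho$ such that $P\{|c'x+E^\nu\tilde Q(x)|>R\}\le1/10$ for all $\nu$ and all $|x|\le\rho$. Choose $C$ and $\nu_0\ge2$ such that $P\{d_R(E^\nu f,Ef)>C\nu^{-\alpha}\}\le1/10$ for $\nu\ge\nu_0$.

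Let $x\in K_1$ with $|x|\le\rho$ and $0<\gamma(x)\le1/\nu_0$, and take $\nu=\lfloor1/\gamma(x)\rfloor$. All $\nu$ second-stage problems are feasible at $x$ with probability at least $(1-1/\nu)^\nu\ge1/4$. So some sample satisfies both $|E^\nu f(x)|\le R$ and $d_R(E^\nu f,Ef)\le C\nu^{-\alpha}$. By (2.1),

$$d(x,K)\le C\nu^{-\alpha}\le C(2\gamma(x))^\alpha .$$

If $\gamma(x)=0$, then $x\in K$. If $\gamma(x)>1/\nu_0$, then (3.3) holds because $d(\cdot,K)$ is bounded on bounded sets. □

## References.

[1] Z. Artstein and R.J-B Wets, "Consistency of minimizers and the SLLN for stochastic programs", *Journal of Convex Analysis* **2** (1995) 1–17.

[2] H. Attouch and R.J-B Wets, "Epigraphical processes: laws of large numbers for random lsc functions", *Séminaire d'Analyse Convexe*, Montpellier (1990) 13.1–13.29.

[3] H. Attouch and R.J-B Wets, "Quantitative stability of variational systems: I. The epigraphical distance", *Transactions of the American Mathematical Society* **328** (1991) 695–729.

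[4] G.C. Calafiore and M.C. Campi, "The scenario approach to robust control design", *IEEE Transactions on Automatic Control* **51** (2006) 742–753.

[5] R. Chen and J. Luedtke, "On sample average approximation for two-stage stochastic programs without relatively complete recourse", arXiv:1912.13078.

[6] C. Choirat, C. Hess and R. Seri, "A functional version of the Birkhoff ergodic theorem for a normal integrand: a variational approach", *Annals of Probability* **31** (2003) 63–92.

[7] L. Dümbgen and G. Walther, "Rates of convergence for random approximations of convex sets", *Advances in Applied Probability* **28** (1996) 384–393.

[8] V. Feldman, "Generalization of ERM in stochastic convex optimization: the dimension strikes back", *Advances in Neural Information Processing Systems* **29** (2016).

[9] W. Feller, "A limit theorem for random variables with infinite moments", *American Journal of Mathematics* **68** (1946) 257–262.

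[10] V. Guigues, A. Juditsky and A. Nemirovski, "Non-asymptotic confidence bounds for the optimal value of a stochastic program", arXiv:1601.07592.

[11] C. Hess, "Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator", *Annals of Statistics* **24** (1996) 1298–1315.

[12] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* **49** (1952) 263–265.

[13] N.C. Jain and W.E. Pruitt, "Lower tail probability estimates for subordinators and nondecreasing random walks", *Annals of Probability* **15** (1987) 75–101.

[14] Y.M. Kaniovski, A.J. King and R.J-B Wets, "Probabilistic bounds (via large deviations) for the solutions of stochastic programming problems", *Annals of Operations Research* **56** (1995) 189–208.

[15] A.J. King and R.J-B Wets, "Epi-consistency of convex stochastic programs", *Stochastics and Stochastics Reports* **34** (1991) 83–92.

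[16] L.A. Korf and R.J-B Wets, "Random lsc functions: an ergodic theorem", *Mathematics of Operations Research* **26** (2001) 421–445.

[17] H. Lam and F. Li, "General feasibility bounds for sample average approximation via Vapnik–Chervonenkis dimension", arXiv:2103.01324.

[18] N. Littlestone and M.K. Warmuth, "Relating data compression and learnability", manuscript, University of California, Santa Cruz, 1986.

[19] H. Liu and J. Tong, "Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming", arXiv:2401.00664.

[20] R.P. Liu, "On feasibility of sample average approximation solutions", arXiv:1904.00137.

[21] P. Mohajerin Esfahani, T. Sutter and J. Lygeros, "Performance bounds for the scenario approach and an extension to a class of non-convex programs", *IEEE Transactions on Automatic Control* **60** (2015) 46–58.

[22] H.D. Nguyen, J. Westerhout and X. Guo, "On rates of convergence for sample average approximations without smoothness", arXiv:2604.25153.

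[23] R.I. Oliveira and P. Thompson, "Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints", *Mathematical Programming* **199** (2023) 1–48.

[24] H. Rådström, "An embedding theorem for spaces of convex sets", *Proceedings of the American Mathematical Society* **3** (1952) 165–169.

[25] R.T. Rockafellar and R.J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[26] J.O. Royset, "Approximations of semicontinuous functions with applications to stochastic optimization and statistical estimation", *Mathematical Programming* **184** (2020) 289–318.

[27] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, "Learnability, stability and uniform convergence", *Journal of Machine Learning Research* **11** (2010) 2635–2670.
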